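# Non-Adversarial Maximum Entropy Exploration and its Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy exploration asks for a policy that visits the states and actions of an unknown environment as uniformly as possible. The known guarantees for this problem come from solving a two-player game and require order $1/\varepsilon^2$ episodes for accuracy $\varepsilon$. Tiapkin et al. (2023) left open whether $1/\varepsilon$ is possible, and what the optimal rates are for the visitation entropy and the trajectory entropy. We answer these questions by replacing the game with a lower bound that is repeatedly tightened and maximized, following an idea of Arenz and Neumann (2020) for imitation learning. With $S$ states, $A$ actions and horizon $H$, the minimax number of episodes for small $\varepsilon$ is $\tilde\Theta(H^3SA/\varepsilon)$ for the visitation entropy and $\tilde\Theta((H^3SA+HS^2A)/\varepsilon)$ for the trajectory entropy. The upper bounds have no burn-in terms. They rest on one on-policy algorithm that changes its policy $\tilde O(H)$ times and has polylogarithmic regret.

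## 1 Introduction

Maximum entropy exploration (Hazan et al., 2019) gives an agent a goal when no reward is available: its behavior should have the largest possible entropy. Tiapkin et al. (2023) formalized two versions for episodic Markov decision processes (MDPs). The *visitation entropy* sums the entropies of the state-action distributions at the individual steps. The *trajectory entropy* is the entropy of the whole episode.

The visitation entropy is not the expected value of a fixed reward, because a state becomes less attractive the more often it is visited. It is therefore usually optimized through a game, in which one player proposes a reward and the other responds with a policy (Hazan et al., 2019; Cheung, 2019; Zahavy et al., 2021; Tiapkin et al., 2023). None of the resulting guarantees is better than $1/\varepsilon^2$. Rates of order $1/\varepsilon$ are known for the trajectory entropy, with a large polynomial factor, and for regularized MDPs with a fixed reward (Tiapkin et al., 2023, 2024; Zhao et al., 2025). For fixed rewards, matching lower bounds are known for bandits (Ji et al., 2026) and with a simulator (Liu, 2026). We are not aware of earlier lower bounds for either exploration problem.

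We determine both rates up to logarithmic factors, which the following table omits.

| Objective | Upper bounds of Tiapkin et al. (2023) | Upper and lower bound in this paper |
|---|---|---|
| Visitation entropy | $\frac{H^2SA}{\varepsilon^2}+\frac{H^8S^4A}{\varepsilon}$ and $\frac{H^4S^2A}{\varepsilon^2}$ | $\frac{H^3SA}{\varepsilon}$ |
| Trajectory entropy | $\frac{H^8S^4A}{\varepsilon}$ and $\frac{H^3SA}{\varepsilon^2}+\frac{H^3S^2A}{\varepsilon}$ | $\frac{H^3SA+HS^2A}{\varepsilon}$ |

Our starting point is non-adversarial imitation learning (Arenz and Neumann, 2020). Its key idea is to bound the Kullback-Leibler (KL) divergence between marginals by the KL divergence between trajectories. A reward computed for the previous policy then stays valid for every new policy, provided that the trajectory divergence between the two is subtracted. Arenz and Neumann use this to show convergence to a stationary point when densities are estimated without error.

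We show that the same penalty, enlarged only by logarithmic factors, also pays for not knowing the dynamics. It converts estimation errors under the new policy into errors under the old policy, which generated the data.

Our contributions are

- analyzing a non-adversarial framework for exploration with all estimation errors included (Theorem 1),
- deriving from it the upper bounds in the table (Theorem 2), and
- proving matching lower bounds (Theorem 3), which show that the trajectory entropy is the harder objective when $S\gg H^2$.

Section 2 states the problem. Section 3 develops the framework, and Section 4 applies it to both objectives. Section 5 presents the lower bounds, and Section 6 discusses what remains open. The longer proofs are in the appendix.

## 2 Preliminaries

We first define the two objectives, and then recall the game formulation and three standard inequalities.

### 2.1 Problem Formulation

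We consider an MDP with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Write $x=(h,s,a)$ for a step, a state and an action, and $P_x$ for the unknown distribution of the next state. A trajectory $\tau$ visits $x_h=(h,s_h,a_h)$ for $h=1,\dots,H$. By convention, the last transition leads to a fixed state $s_{H+1}$.

A policy $\pi$ induces a trajectory distribution $p^\pi$, visitation probabilities $d^\pi(x)$ and state marginals $d_h^\pi(s)$. We write $\mathcal H$ for entropy and $\langle d,r\rangle=\sum_x d(x)r(x)$. For Markov policies, define

$$
\mathcal H(\pi)=\mathbb E_\pi\sum_h\mathcal H(\pi_h(\cdot|s_h)),\qquad 
D(\pi\|\pi')=\mathrm{KL}(p^\pi\|p^{\pi'})=\mathbb E_\pi\sum_h\mathrm{KL}(\pi_h(\cdot|s_h)\|\pi'_h(\cdot|s_h)).
$$

By the chain rule, the two objectives are

$$
F_{\rm vis}(\pi)=\sum_h\mathcal H(d^\pi(h,\cdot,\cdot))=\mathcal H(\pi)+\sum_h\mathcal H(d_h^\pi),
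$$

$$
F_{\rm traj}(\pi)=\mathcal H(p^\pi)=\mathcal H(\pi)+\sum_xd^\pi(x)\mathcal H(P_x).
$$

Both lie in $[0,H\log(SA)]$. Neither decreases when a history-dependent policy is replaced by the Markov policy with the same visitation probabilities. Policies are therefore Markov unless stated otherwise.

For either objective $F$, let $\pi^\star$ be a maximizer and let $\Delta(\pi)=F(\pi^\star)-F(\pi)$. The learner only observes episodes that start in $s_1$. It is *$(\varepsilon,\delta)$-PAC* if, on every MDP, it returns a policy with $\Delta\le\varepsilon$ with probability at least $1-\delta$. Its *regret* is the sum of $\Delta$ over the policies that it plays, one term per episode. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2 Exploration as a Game

Let $J_r(\pi)=\langle d^\pi,r\rangle+\mathcal H(\pi)$ be the entropy-regularized return for a reward $r$. For positive distributions $\mu_h$ over states and the reward $r(h,s,a)=-\log\mu_h(s)$, we have

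$$
F_{\rm vis}(\pi)=J_r(\pi)-\sum_h\mathrm{KL}(d^\pi_h\|\mu_h).\tag{1}
$$

Hence, maximizing $F_{\rm vis}$ is a game between $\pi$ and a forecaster $\mu$ that minimizes $J_r$. The algorithm RegEntGame of Tiapkin et al. (2023) learns a model in a separate exploration phase and then plays best responses to the forecaster. A best response ignores the last term of Eq. 1, although that term grows as the policy moves away from the forecast.

### 2.3 Interlude: Three Standard Inequalities

The Donsker-Varadhan inequality states that for distributions $p,q$ and any function $f$,

$$
\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_q\exp f.\tag{2}
$$

The *Laplace estimate* from $m$ observations on $S$ symbols, with counts $N(s)$, is $\mu(s)=(N(s)+1)/(m+S)$. A binomial variable $N\sim\mathrm{Bin}(m,q)$ satisfies $\mathbb E[q/(N+1)]\le1/(m+1)$. For i.i.d. observations from $d$, Jensen's inequality therefore gives

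$$
\mathbb E\,\mathrm{KL}(d\|\mu)\le\mathbb E\log\sum_s\frac{d(s)^2}{\mu(s)}\le\log\frac{m+S}{m+1}\le\frac S{m+1}.\tag{3}
$$

Finally, let $y_1,\dots,y_n$ be any sequence of symbols, and let $\mu^i$ be the Laplace estimate from $y_1,\dots,y_{i-1}$. Every distribution $d$ satisfies (see Cesa-Bianchi and Lugosi, 2006, Chapter 9)

$$
\sum_{i=1}^n\log\frac{d(y_i)}{\mu^i(y_i)}\le\log\binom{n+S-1}{S-1}\le S\log(n+1).\tag{4}
$$

## 3 Non-Adversarial Exploration

### 3.1 A Lower Bound on the Visitation Entropy

We control the last term of Eq. 1 by passing from marginals to trajectories, as Arenz and Neumann (2020) do. Their per-step objective weights the policy divergence like the policy entropy. Here, each of the $H$ marginals needs its own copy of the trajectory divergence, and the density is estimated, so we give a separate proof.

**Lemma 1.** *Let $\tilde\pi$ give positive probability to every action, let $r(h,s,a)=-\log\mu_h(s)$, and let $\chi=\sum_h\log\sum_sd_h^{\tilde\pi}(s)^2/\mu_h(s)\ge0$. Every policy $\pi$ satisfies*

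$$
J_r(\pi)-2H\,D(\pi\|\tilde\pi)-\chi\ \le\ F_{\rm vis}(\pi)\ \le\ J_r(\pi).
$$

*Proof.* The upper bound follows from Eq. 1. For the lower bound, Eq. 2 gives

$$
\mathrm{KL}(d_h^\pi\|\mu_h)=\mathrm{KL}(d_h^\pi\|d_h^{\tilde\pi})+\mathbb E_{d_h^\pi}\log\frac{d_h^{\tilde\pi}}{\mu_h}\le2\,\mathrm{KL}(d_h^\pi\|d_h^{\tilde\pi})+\log\sum_s\frac{d_h^{\tilde\pi}(s)^2}{\mu_h(s)}.
$$

By the chain rule,

$$
\mathrm{KL}(d_h^\pi\|d_h^{\tilde\pi})=D(\pi\|\tilde\pi)-\mathbb E_{\pi}\,\mathrm{KL}\big(p^\pi(\cdot|s_h)\|p^{\tilde\pi}(\cdot|s_h)\big)\le D(\pi\|\tilde\pi).
$$

Sum over $h$ and use Eq. 1. ∎

### 3.2 Tightening and Maximizing the Bound from Samples

For a budget of $T$ episodes, set

$$
L=\lceil10\log(2HSAT)\rceil,\qquad\kappa=28HL^2,\qquad R_h=(H-h+1)L,\qquad m_k=\lceil(1+1/\kappa)^k\rceil.
$$

Stage $k$ plays one policy for two batches of $m_k$ episodes. The first batch tightens the bound. It is passed to a *reward estimator*, which returns a function $\hat r_k(x,s')\in[0,L-\log A]$. The second batch is used to maximize the bound, with penalty weight $\kappa$.

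> **Algorithm 1: Non-Adversarial Exploration**
>
> Let $\pi_0$ be uniform. For $k=0,1,\dots$, stopping as soon as $T$ episodes have been played:
>
> 1. Play $\pi_k$ for $m_k$ *pilot* episodes. Let $N(x)$ be the visit counts in this batch, set $n(x)=\lfloor N(x)/L\rfloor$, and obtain $\hat r_k$ from the reward estimator.
> 2. Play $\pi_k$ for $m_k$ further episodes. Let $s'_{x,i}$ be the state that follows the $i$-th visit to $x$ in this batch. If some $x$ is visited fewer than $n(x)$ times, set $\pi_{k+1}=\pi_k$ and skip step 3.
> 3. Set $V_{H+1}=0$. For $h=H,\dots,1$ and all $x=(h,s,a)$, compute
>
> $$Q(x)=\frac{R_h+\sum_{i=1}^{n(x)}\big[\hat r_k(x,s'_{x,i})+V_{h+1}(s'_{x,i})\big]}{n(x)+1},$$
>
> $$V_h(s)=(\kappa+1)\log\sum_a\exp\frac{\kappa\log\pi_{k,h}(a|s)+Q(h,s,a)}{\kappa+1},$$
>
> $$\pi_{k+1,h}(a|s)=\exp\frac{\kappa\log\pi_{k,h}(a|s)+Q(x)-V_h(s)}{\kappa+1}.$$

The number $K$ of completed stages is deterministic, and $K\le1+2\kappa\log T\le\kappa L$. We abbreviate $d_k=d^{\pi_k}$.

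Several components are known. With exact expectations, step 3 is mirror descent in the divergence $D$ (Neu et al., 2017; Moreno et al., 2023), and Lemma 1 expresses relative smoothness (Lu et al., 2018). The fictitious sample $R_h$ is a form of optimism used by Szita and Lőrincz (2008). Fixing the sample sizes with an independent batch follows Li et al. (2024). Kozuno et al. (2022) exploit the averaging of errors by KL penalties when a simulator is available, and Levy et al. (2026) obtain $\sqrt T$ regret for adversarial rewards by model-free policy optimization.

To treat both objectives at once, we isolate what is needed from the reward estimator. We call it *valid for $F$ with cost $\mathcal E$* if there are rewards $r_k\ge0$ and numbers $\chi_k\ge0$ with the following properties. They must be determined by the end of step 1, but the learner need not know them.

- **(V1)** The bias $\xi_k(x)=\mathbb E_{s'\sim P_x}\hat r_k(x,s')-r_k(x)$ is nonnegative.
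- **(V2)** $J_{r_k}(\pi)-2H\,D(\pi\|\pi_k)-\chi_k\le F(\pi)\le J_{r_k}(\pi)$ for all $\pi$.
- **(V3)** $\sum_{k<K}m_k\,\mathbb E[\chi_k+\langle d_k,\xi_k\rangle]\le\mathcal E$, whichever rule chooses each $\pi_k$ before its pilot batch.

We analyze an idealized version of the algorithm. For every stage and every $x$, draw an independent i.i.d. sequence $s'_{x,1},s'_{x,2},\dots$ from $P_x$, called the *tape* of $x$. The $i$-th visit to $x$ in step 2 moves to $s'_{x,i}$, which does not change the law of the episodes. The idealized algorithm never skips step 3 and always reads $n(x)$ entries of each tape. Appendix B shows that the two versions rarely differ.

For a given stage, define the Bellman residual

$$
g(x)=Q(x)-r_k(x)-\mathbb E_{s'\sim P_x}V_{h+1}(s').
$$

The next lemma shows that step 3 exactly maximizes the penalized return in the true MDP, for the perturbed reward $r_k+g$.

**Lemma 2.** *Every policy $\pi$ satisfies*

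$$
V_1(s_1)=J_{r_k}(\pi)+\langle d^\pi,g\rangle-\kappa D(\pi\|\pi_k)+(\kappa+1)D(\pi\|\pi_{k+1}).
$$

*Proof.* By the definition of $\pi_{k+1}$, every action distribution $u$ satisfies

$$
V_h(s)=\mathbb E_{a\sim u}Q(h,s,a)+\mathcal H(u)-\kappa\,\mathrm{KL}(u\|\pi_{k,h}(\cdot|s))+(\kappa+1)\,\mathrm{KL}(u\|\pi_{k+1,h}(\cdot|s)).\tag{5}
$$

Take $u=\pi_h(\cdot|s)$, insert the definition of $g$, average over $s\sim d_h^\pi$ and sum over $h$. The value terms telescope. ∎

The main difficulty is the term $\langle d_{k+1},g\rangle$. The new policy depends on the noise in $g$, and it may visit states about which the batch says nothing.

**Lemma 3.** *In every stage of the idealized algorithm, $\mathbb E\langle d^{\pi^\star},g\rangle\ge0$ and*

$$
\mathbb E\langle d_{k+1},g\rangle\le26HL^2\,\mathbb E D(\pi_{k+1}\|\pi_k)+6\,\mathbb E\langle d_k,\xi_k\rangle+\frac{8H^2SAL^2}{m_k}.
$$

*Proof.* See Appendix A. We apply Eq. 2 to whole trajectories, which replaces $\pi_{k+1}$ by $\pi_k$. The fictitious sample makes the variance of $g$ at most $HL$ times its mean, so the error is of order $1/m_k$ rather than $1/\sqrt{m_k}$. No union bound over policies or value functions is needed.

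**Theorem 1.** *If the reward estimator is valid for $F$ with cost $\mathcal E$, then the expected regret of Algorithm 1 is at most $C(H^3SAL^5+\mathcal E)$.*

*Proof.* See Appendix B. The weight $\kappa$ covers both the $2H$ in (V2) and the $26HL^2$ in Lemma 3. The remaining divergences telescope.

## 4 Instances of Non-Adversarial Exploration

We now give a reward estimator for each objective and convert the regret bounds into PAC guarantees.

### 4.1 Visitation Entropy

Let $\mu_h$ be the Laplace estimate of $d_h^{\pi_k}$ from the current pilot batch, and set $\hat r_k(x,s')=r_k(x)=-\log\mu_h(s)$.

**Corollary 1.** *With this estimator, Algorithm 1 has expected regret at most $CH^3SAL^5$ for $F_{\rm vis}$.*

*Proof.* We have $0\le\hat r_k\le\log(T+S)\le L-\log A$ and $\xi_k=0$. Lemma 1 gives (V2). By Eq. 3, $m_k\mathbb E\chi_k\le HS$, so (V3) holds with $\mathcal E=HSK\le28H^2SL^3$. ∎

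### 4.2 Trajectory Entropy

Here $F_{\rm traj}=J_r$ for the unknown reward $r(x)=\mathcal H(P_x)$. We overestimate it by a cross-entropy, using the standard online-to-batch conversion. For a pilot episode $t$, let $\nu^t_x$ be the Laplace estimate of $P_x$ from all earlier pilot episodes, including those of earlier stages. In stage $k$, draw $t$ uniformly from the current pilot batch and set $\hat r_k(x,s')=-\log\nu^t_x(s')$.

**Corollary 2.** *With this estimator, Algorithm 1 has expected regret at most $C(H^3SAL^5+HS^2AL)$ for $F_{\rm traj}$.*

*Proof.* The range of $\hat r_k$ is bounded as before. With $r_k=r$ and $\chi_k=0$, property (V2) holds and $\xi_k(x)=\mathrm{KL}(P_x\|\nu_x^t)\ge0$. Each $\nu^t$ is determined before episode $t$. Writing $x_h^t$ and $s_h^t$ for the observations in that episode, we obtain

$$
\sum_{k<K}m_k\,\mathbb E\langle d_k,\xi_k\rangle=\mathbb E\sum_t\sum_h\log\frac{P_{x_h^t}(s^t_{h+1})}{\nu^t_{x_h^t}(s^t_{h+1})},
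$$

where $t$ runs over the pilot episodes of the completed stages. Each $x$ occurs at most once per episode, so Eq. 4 applies to each $x$ separately. The sum is thus at most $HS^2A\log(T+1)$. ∎

### 4.3 From Regret to Sample Complexity

Let $W=H^3SA$ for the visitation entropy and $W=H^3SA+HS^2A$ for the trajectory entropy.

**Theorem 2.** *For either objective and all $\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-PAC algorithm that runs in polynomial time, returns a Markov policy and uses at most*

$$
\frac W\varepsilon\,\mathrm{polylog}\Big(\frac{HSA}{\varepsilon\delta}\Big)
$$

*episodes.*

*Proof.* See Appendix C. The policy of a random episode is good with constant probability, so it suffices to select among independent runs. Two good policies have close trajectory distributions, which allows us to compare them with order $1/\varepsilon$ episodes.

## 5 Lower Bounds

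Both rates in Theorem 2 are optimal up to logarithmic factors.

**Theorem 3.** *Let $S\ge5$, $A\ge2$ and $H\ge4$. Consider an $(\varepsilon,1/10)$-PAC algorithm that uses at most $N$ episodes in expectation on every MDP. It may stop adaptively and return a history-dependent policy.*

1. *For either objective, if $\varepsilon\le c$, then $N\ge cH^3SA/\varepsilon$.*
2. *For the trajectory entropy, if $\varepsilon\le c/\log^6S$, then $N\ge cHS^2A/(\varepsilon\log^6S)$.*

*Proof.* See Appendix D. Each episode tests at most one of about $HSA$ pairs of actions. Ordering a constant fraction of these pairs wrongly incurs a loss that is quadratic in the difference of their values. In the first part, this difference accumulates over the remaining steps. In the second part, it is a difference of transition entropies that cannot be detected with fewer than order $S$ samples.

## 6 Discussion

The trajectory divergence to the previous policy plays two roles in our analysis. It keeps a frozen reward valid, as in non-adversarial imitation learning, and it prevents the next policy from exploiting estimation errors. Both roles call for a weight of order $H$, up to logarithms. This leads to $\tilde O(H)$ stages, each of which contributes regret $\tilde O(H^2SA)$.

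The results also reverse the ordering suggested by earlier upper bounds, where only the trajectory entropy had a fast rate. The visitation entropy only requires estimating $H$ state marginals per stage. The trajectory entropy depends on the entropies of $HSA$ transition distributions, which causes the term $HS^2A/\varepsilon$.

### 6.1 Limitations and Future Work

The logarithmic factors are not optimized, and we have not evaluated the algorithm empirically. The lower bounds require $\varepsilon$ below an absolute constant, or below $c/\log^6S$ for the term $HS^2A/\varepsilon$. We do not determine the rates for larger $\varepsilon$.

Our argument needs the policy entropy that both objectives contain. It does not yield a fast rate for the entropy of states alone, or for the entropy of the time-averaged distribution considered by Hazan et al. (2019). Extending Lemma 3 to function approximation is a natural next question.

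## Appendix A: Proof for Lemma 3

Let $R=HL$ and $D=D(\pi_{k+1}\|\pi_k)$. In Steps 1 to 3, we condition on everything up to the end of step 1 of the stage. Then $\pi_k$, $n$, $r_k$ and $\hat r_k$ are fixed, and only the tapes are random.

Taking $u=\pi_{k,h}(\cdot|s)$ and $u=\pi_{k+1,h}(\cdot|s)$ in Eq. 5 gives

$$
\mathbb E_{a\sim\pi_{k,h}(\cdot|s)}Q(h,s,a)\le V_h(s)\le\max_aQ(h,s,a)+\log A.\tag{6}
$$

By backward induction, the targets $Y_i=\hat r_k(x,s'_{x,i})+V_{h+1}(s'_{x,i})$ and the value $Q(x)$ lie in $[0,R_h]$, and $V_h\ge0$.

**Step 1: the noise is controlled by the bias.** The function $V_{h+1}$ depends only on the tapes of later steps. Given these tapes, the targets $Y_i$ of $x=(h,s,a)$ are i.i.d. with some mean $y$, and the targets of different $x$ at step $h$ are independent. The conditional mean of $g(x)$ is

$$
b(x)=\xi_k(x)+\frac{R_h-y}{n(x)+1}.
$$

We have $b(x)\ge0$ by (V1), and $b(x)\le R$ because $g\le Q\le R$. Since $\pi^\star$ is not random, $\mathbb E\langle d^{\pi^\star},g\rangle=\mathbb E\langle d^{\pi^\star},b\rangle\ge0$. This is the first claim.

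Next, $g(x)-b(x)=\sum_{i\le n(x)}(Y_i-y)/(n(x)+1)$, and

$$
\operatorname{Var}Y_i\le\mathbb E(R_h-Y_i)^2\le R(R_h-y).
$$

The conditional variance of $g(x)$ is thus at most $Rb(x)$. We apply $e^t\le1+t+t^2$, valid for $|t|\le1$, to each summand. For $|\theta|\le1/(2R)$, this yields

$$
\mathbb E\big[e^{\theta(g(x)-b(x))}\mid\text{tapes of later steps}\big]\le e^{\theta^2Rb(x)}\le e^{|\theta|b(x)/2}.
$$

Now integrate out the tapes of steps $1,2,\dots,H$ in this order. For all fixed weights $w(x)\in[0,1]$, we obtain

$$
\mathbb E\exp\frac{\langle w,g-\frac32b\rangle}{2R}\le1,\qquad\mathbb E\exp\frac{\langle w,\frac12b-g\rangle}{2R}\le1.\tag{7}
$$

**Step 2: removing the noise.** For each realization of the tapes, Eq. 2 gives

$$
\langle d_{k+1},g-\tfrac32b\rangle\le2RD+2R\log\mathbb E_{\tau\sim p^{\pi_k}}\exp\frac{\sum_h(g-\frac32b)(x_h)}{2R}.
$$

The logarithm has nonpositive expectation, by Jensen's inequality and Eq. 7 with $w$ the indicator of $\tau$. Hence,

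$$
\mathbb E\langle d_{k+1},g\rangle\le2R\,\mathbb ED+\tfrac32\,\mathbb E\langle d_{k+1},b\rangle.\tag{8}
$$

**Step 3: moving the bias to the old policy.** Fix $x$ at step $h$. Let $w_x(x')$ be the probability that $\pi_k$, started from $x$, visits $x'$ at some step $j\ge h$. Let $B(x)=\langle w_x,b\rangle$.

By Eq. 6 and $r_k\ge0$, we have $Q(x)\ge g(x)+\mathbb E_{\pi_k}[Q(x_{h+1})\mid x_h=x]$, with $Q(x_{H+1})=0$. Iterating gives $\langle w_x,g\rangle\le Q(x)\le R$. The second inequality of Eq. 7 then implies $\mathbb E\exp(B(x)/(4R))\le e^{1/2}$. By Markov's inequality and a union bound, the event

$$
\mathcal G=\{B(x)\le4RL\text{ for all }x\}
$$

fails with probability at most $2HSAe^{-L}$.

On $\mathcal G$, we use the argument of Khas'minskii (1959). Fix the tapes, let $\eta=1/(16RL)$, and define

$$
\Phi(x)=\mathbb E_{\pi_k}\Big[\exp\Big(\eta\sum_{j\ge h}b(x_j)\Big)\,\Big|\,x_h=x\Big],\qquad \Phi(x_{H+1})=1.
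$$

Telescoping and the Markov property give

$$
\Phi(x)-1=\sum_{j\ge h}\mathbb E_{\pi_k}\big[(e^{\eta b(x_j)}-1)\,\Phi(x_{j+1})\mid x_h=x\big].
$$

Since $0\le\eta b\le1$, we have $e^{\eta b}-1\le2\eta b$. If $\Phi\le2$ at all later steps, then $\Phi(x)\le1+4\eta B(x)\le2$. By backward induction, this bound holds for all $x$. Averaging over the first action yields

$$
\mathbb E_{\pi_k}\exp\Big(\eta\sum_hb(x_h)\Big)\le1+4\eta\langle d_k,b\rangle.
$$

By Eq. 2, it follows that $\langle d_{k+1},b\rangle\le16RL\,D+4\langle d_k,b\rangle$ on $\mathcal G$. Outside $\mathcal G$, we use $\langle d_{k+1},b\rangle\le HR$. Since $2H^2SARe^{-L}\le L/T\le L/m_k$, we obtain

$$
\mathbb E\langle d_{k+1},b\rangle\le16RL\,\mathbb ED+4\,\mathbb E\langle d_k,b\rangle+L/m_k.\tag{9}
$$

**Step 4: averaging over the pilot batch.** Given $\pi_k$, we have $N(x)\sim\mathrm{Bin}(m_k,d_k(x))$ and $n(x)+1\ge(N(x)+1)/L$. Thus $\mathbb E[d_k(x)/(n(x)+1)]\le L/m_k$, and

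$$
\mathbb E\langle d_k,b\rangle\le\mathbb E\langle d_k,\xi_k\rangle+H^2SAL^2/m_k.
$$

Combine this with Eqs. 8 and 9, and use $2R+24RL\le26HL^2$. ∎

## Appendix B: Proof for Theorem 1

Consider first the idealized algorithm, and let $D_k=D(\pi^\star\|\pi_k)$. We apply (V2), and then Lemma 2 to both $\pi^\star$ and $\pi_{k+1}$:

$$
\begin{aligned}
\Delta(\pi_{k+1})&\le J_{r_k}(\pi^\star)-J_{r_k}(\pi_{k+1})+2H\,D(\pi_{k+1}\|\pi_k)+\chi_k\\
&=\kappa D_k-(\kappa+1)D_{k+1}+\langle d_{k+1}-d^{\pi^\star},g\rangle-(\kappa-2H)D(\pi_{k+1}\|\pi_k)+\chi_k.
\end{aligned}
$$

Since $\kappa-2H\ge26HL^2$, Lemma 3 gives

$$
\mathbb E\Delta(\pi_{k+1})\le\kappa\,\mathbb ED_k-(\kappa+1)\,\mathbb ED_{k+1}+\mathbb E\chi_k+6\,\mathbb E\langle d_k,\xi_k\rangle+\frac{8H^2SAL^2}{m_k}.
$$

Let $\gamma=1+1/\kappa$. Multiply by $\gamma^k\le m_k$ and sum over $k<K$. The divergences telescope because $(\kappa+1)\gamma^k=\kappa\gamma^{k+1}$. With $D_0\le H\log A$ and $K\le\kappa L$, we get

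$$
\sum_{k<K}\gamma^k\,\mathbb E\Delta(\pi_{k+1})\le\kappa H\log A+6\mathcal E+8\kappa H^2SAL^3.
$$

The policy $\pi_{k+1}$ is played at most $2m_{k+1}\le6\gamma^k$ times. The policy $\pi_0$ is played at most twice, with $\Delta(\pi_0)\le HL$. This proves the bound for the idealized algorithm.

The real algorithm agrees with it until a count $N'(x)$ in step 2 falls below $n(x)$. That event implies $N(x)-LN'(x)\ge L$. Given the earlier stages, the two counts are independent $\mathrm{Bin}(m_k,q)$ variables with $q=d_k(x)$, so

$$
\mathbb E(3/2)^{N(x)-LN'(x)}=\big[(1+q/2)\big(1-q+q(2/3)^L\big)\big]^{m_k}\le1.
$$

By Markov's inequality and a union bound, the two algorithms differ with probability at most $THSA(2/3)^L$. The regret never exceeds $THL$, and $(2/3)^L\le(2HSAT)^{-4}$. Their expected regrets therefore differ by at most $L$. ∎

## Appendix C: Proof for Theorem 2

Write $\mathrm{hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Fix two policies $\pi,\pi'$ with trajectory distributions $p,p'$ and gaps $\Delta,\Delta'$. Let $\rho=\mathrm{hel}(p,p')$.

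**Step 1: good policies are close.** Let $\bar\pi$ be the Markov policy with $d^{\bar\pi}=(d^\pi+d^{\pi'})/2$. Expanding $\mathcal H(\bar\pi)=-\sum_xd^{\bar\pi}(x)\log\bar\pi_h(a|s)$ gives

$$
2\mathcal H(\bar\pi)=\mathcal H(\pi)+\mathcal H(\pi')+D(\pi\|\bar\pi)+D(\pi'\|\bar\pi).
$$

The rest of $F$ is concave in the visitation probabilities, and $F(\bar\pi)\le F(\pi^\star)$. Hence,

$$
\Delta+\Delta'\ge D(\pi\|\bar\pi)+D(\pi'\|\bar\pi)\ge\rho^2/2.\tag{10}
$$

**Step 2: comparing two policies.** Play each policy $m$ times. Let $\mu_h$ and $\mu'_h$ be the Laplace estimates, on $SA$ symbols, of the law of $(s_h,a_h)$ under $\pi$ and $\pi'$. Let $\nu_x$ be the Laplace estimate of $P_x$ from all $2m$ episodes. Define

$$
G(\tau)=-\sum_h\log\mu_h(s_h,a_h)\quad\text{for }F_{\rm vis},\qquad G(\tau)=-\sum_h\log\big[\mu_h(a_h|s_h)\,\nu_{x_h}(s_{h+1})\big]\quad\text{for }F_{\rm traj}.
$$

Define $G'$ in the same way from $\mu'$ and the same $\nu$.

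The bias $\mathbb E_pG-F(\pi)$ is a sum of KL divergences and hence nonnegative. The part due to $\mu$ has expectation at most $HSA/m$, by Eq. 3 and the chain rule. For $F_{\rm traj}$, there is also the term $\sum_xd^\pi(x)\mathrm{KL}(P_x\|\nu_x)$. Given the number $N(x)$ of visits to $x$, the observed successors are i.i.d. By Eq. 3, this term has expectation at most $S\sum_x\mathbb E[d^\pi(x)/(N(x)+1)]\le HS^2A/m$. The expected bias is therefore at most $W/m$, and the same holds for $G'$.

Next, draw $m$ fresh trajectories from $(p+p')/2$, and let $\hat Z$ be the average of

$$
Y=\frac{2(pG-p'G')}{p+p'}=v\,(G+G')+(G-G'),\qquad v=\frac{p-p'}{p+p'}.
$$

The transition probabilities cancel in $v$, so $Y$ can be computed. Given the estimates, its mean is $\mathbb E_pG-\mathbb E_{p'}G'$. We have $\mathbb Ev^2\le\rho^2$ and $0\le G,G'\le2H\ell$, where $\ell=2+\log(2m+SA)$.

The difference $G-G'$ is a sum of at most $2H$ terms $\pm\log(u(y)/u'(y))$. In each term, $y$ is $(s_h,a_h)$ or $s_h$, and $u,u'$ are the estimates of its laws $q,q'$ under the two policies. Moreover, $|\log(u/u')|\le\ell-2$. We claim that

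$$
\sqrt u\,|\log(u/u')|\le\ell\,|\sqrt u-\sqrt{u'}|.
$$

With $t=\frac12|\log(u/u')|$, this follows from $t\le e^t-1$ if $u\le u'$, and from $t\le(1+t)(1-e^{-t})$ otherwise. Consequently,

$$
\sqrt q\,|\log(u/u')|\le\ell\,|\sqrt u-\sqrt{u'}|+\ell\,|\sqrt q-\sqrt u|,
$$

and symmetrically for $q'$. Squaring, summing and using the triangle inequality gives

$$
\sum_y(q+q')\log^2(u/u')\le C\ell^2\big[\mathrm{hel}^2(q,q')+\mathrm{hel}^2(q,u)+\mathrm{hel}^2(q',u')\big].
$$

By data processing and Eq. 3, the bracket has expectation at most $\rho^2+2SA/m$. Hence $\mathbb EY^2\le CH^2\ell^2(\rho^2+SA/m)$. Using the AM-GM inequality and Eq. 10, we conclude that

$$
\mathbb E\big|\hat Z-(\Delta'-\Delta)\big|\le\frac{2W}m+CH\ell\Big(\frac\rho{\sqrt m}+\frac{\sqrt{SA}}m\Big)\le\frac{\Delta+\Delta'}{16}+\frac{CW\ell^2}m.
$$

Choose $m=\tilde O(W/\varepsilon)$ so that the last term is at most $\varepsilon/4$. By Markov's inequality, with probability at least $3/4$,

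$$
\big|\hat Z-(\Delta'-\Delta)\big|\le(\Delta+\Delta')/4+\varepsilon.\tag{11}
$$

**Step 3: selection.** Run Algorithm 1 independently $I=\lceil\log_2(2/\delta)\rceil$ times. From each run, keep the policy of a uniformly random episode. By Corollaries 1 and 2, a budget $T=\tilde O(W/\varepsilon)$ makes the gaps $\Delta_1,\dots,\Delta_I$ satisfy $\mathbb E\Delta_i\le\varepsilon/2$. With probability at least $1-\delta/2$, some candidate $i^\star$ then has $\Delta_{i^\star}\le\varepsilon$.

For $i\ne j$, let $Z_{ij}$ be the median of $O(\log(I/\delta))$ independent estimates of $\Delta_j-\Delta_i$ from Step 2. Set $Z_{jj}=0$. By Hoeffding's inequality, all $Z_{ij}$ satisfy Eq. 11 with probability at least $1-\delta/2$. Return the candidate $j$ that minimizes $\max_iZ_{ij}$. On both events,

$$
\tfrac34\Delta_j-\tfrac94\varepsilon\le Z_{i^\star j}\le\max_iZ_{ij}\le\max_iZ_{ii^\star}\le\tfrac94\varepsilon,
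$$

so $\Delta_j\le6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. ∎

## Appendix D: Proof for Theorem 3

We use Assouad's method with a waiting state, similar to the one of Domingues et al. (2021).

### D.1 The Common Construction

Let $H_0=\lfloor H/2\rfloor-1\ge H/5$. The MDP has a waiting state $s_1$ and $S_0$ decision states. A *decision point* $z$ is a decision state at a step $h\in\{2,\dots,H_0+1\}$. There are $Z=H_0S_0$ decision points, and each has $H-h\ge H/2$.

Regardless of the actions, an episode leaves the waiting state for each decision point with probability $p\le1/Z$. With the remaining probability it waits until the end. Each episode meets at most one decision point, and actions affect the transitions only there.

At each decision point, we group the actions into $\lfloor A/2\rfloor$ pairs. For each pair, an independent uniform bit determines which action is *good* and which is *bad*. A leftover action is bad. In total there are $M=Z\lfloor A/2\rfloor\ge ZA/3$ bits.

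Let $u_z$ be the action distribution of the returned policy at $z$. It can be computed without knowing the bits, because the dynamics before the decision do not depend on them. The value of the policy is at most that of the Markov policy that plays $u_z$ at each $z$ and is uniform elsewhere. The latter value has the form

$$
f(u)=p\sum_z\mathcal H(u_z)+\Psi(u),
$$

with $\Psi$ concave. In both families below, $\Psi$ is differentiable and has the following property for some $\zeta>0$.

- **(G)** The derivative $\partial\Psi/\partial u_z(a)$ depends on $a$ only through whether $a$ is good or bad. Its good value exceeds its bad value by $p\,\zeta_z(u)$, where $\zeta\le\zeta_z(u)\le1$.

The maximizer $u^\star$ of $f$ is interior. By the first-order conditions, the ratio of the probabilities of a good and a bad action at $z$ is $\exp\zeta_z(u^\star)$. In particular, $u_z^\star(a)\ge1/(eA)$. The first-order conditions and the concavity of $\Psi$ also give

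$$
f(u^\star)-f(u)\ge p\sum_z\mathrm{KL}(u_z\|u_z^\star)\ge p\sum_z\mathrm{hel}^2(u_z,u_z^\star).
$$

We guess that the good action of each pair is the one with the larger probability under $u_z$, breaking ties by a fixed rule. A wrongly guessed pair contributes at least

$$
\tfrac12\Big(\sqrt{u^\star_z(\text{good})}-\sqrt{u^\star_z(\text{bad})}\Big)^2\ge\frac{\zeta^2}{8eA}
$$

to $\mathrm{hel}^2(u_z,u^\star_z)$. If at least $M/8$ guesses are wrong, then $\Delta\ge pZ\zeta^2/(192e)>pZ\zeta^2/600$. We will choose the parameters so that

$$
pZ\zeta^2=600\,\varepsilon.\tag{12}
$$

If the expected fraction of wrong guesses is at least $1/4$, then the fraction is at least $1/8$ with probability at least $1/7$. This contradicts the PAC property. It therefore suffices to show that a small $N$ forces an average error probability of at least $1/4$.

### D.2 The Term $H^3SA/\varepsilon$

Let $S_0=S-4$ and $p=1/Z$. Add an absorbing state $s^-$ and a set $U$ of two states. From either state of $U$, the next state is uniform on $U$. A good action leads to a uniform state of $U$ with probability $q=\frac14+\alpha$, and a bad action does so with probability $q=\frac14-\alpha$. Otherwise the action leads to $s^-$. We require $\alpha\le1/(6H)$, so that $q\in[\frac16,\frac13]$.

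We verify (G) at a decision point of step $h$.

- **Visitation entropy.** At a step $j>h$, moving mass from $s^-$ to $U$ changes the state entropy at the rate $\log(2d_j(s^-)/d_j(U))\in[\log4,\log10]$. The quantity $\zeta_z$ is $2\alpha$ times the sum of these $H-h$ rates.
- **Trajectory entropy.** An action contributes the transition entropy $\mathcal H(q,1-q)+q(H-h)\log2$. Its derivative in $q$ lies in $[\frac H2\log2,\ H\log2+\log5]$. The quantity $\zeta_z$ is the integral of this derivative over an interval of length $2\alpha$.

In both cases $\alpha H/2\le\zeta_z\le6\alpha H\le1$. We take $\zeta=\alpha H/2$. Eq. 12 then means $\alpha^2=2400\varepsilon/H^2$, which is admissible for $\varepsilon\le1/86400$.

Consider two instances that differ in one bit. The KL divergence between the laws of the observations up to the stopping time is the sum over $x$ of the expected number of visits times the divergence between the transitions at $x$ (Domingues et al., 2021). A visit to the affected pair contributes at most $(2\alpha)^2/(\frac16\cdot\frac56)\le30\alpha^2$, and other visits contribute nothing.

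Each episode visits at most one pair. The divergence, averaged over instances and bits, is therefore at most $30\alpha^2N/M$. If $N\le M/(60\alpha^2)$, then Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. The average error probability is then at least $1/4$. Hence,

$$
N>\frac M{60\alpha^2}\ge\frac{cH^3SA}\varepsilon.
$$

### D.3 The Term $HS^2A/\varepsilon$

For $S$ below any fixed constant, the claim follows from the first part. We may thus assume that $S$ is large. Let

$$
\ell=\lceil\log_2S\rceil+2,\qquad S_0=\lfloor S/2\rfloor-2,\qquad S_1=\ell\lfloor S/(2\ell)\rfloor\in[S/4,S/2].
$$

Every action at a decision point leads to one of $S_1$ leaf states, and from there to an absorbing state. Any remaining states are unreachable. We construct the leaf distributions by moment matching, as is usual in entropy estimation (Wu and Yang, 2016), with an explicit trigonometric prior.

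Split the leaves into blocks of size $\ell$, and let $\omega$ be the angle of one $\ell$-th of a full turn. An action chooses a block uniformly. It then chooses position $j\in\{0,\dots,\ell-1\}$ in that block with probability

$$
\big(1-\cos((j+\theta)\omega)\big)/\ell.
$$

The phases $\theta$ are part of the MDP. They are drawn independently for each decision point, action and block. They are uniform on $\{0,\dots,\ell-1\}$ for a bad action and uniform on $\{\frac12,\dots,\ell-\frac12\}$ for a good action.

**The entropies differ.** Let $\phi(t)=(1-\cos t)\log(1-\cos t)$. The entropy within a block is $\log\ell-\frac1\ell\sum_j\phi((j+\theta)\omega)$. From the Fourier series $\log(1-\cos t)=-\log2-2\sum_{i\ge1}\cos(it)/i$, the coefficient of $\cos(it)$ in $\phi$ is

$$
a_i=\frac1{i-1}+\frac1{i+1}-\frac2i=\frac2{i(i^2-1)}\qquad(i\ge2).
$$

The series for $\phi$ converges absolutely. Averaging over $j$ keeps only the frequencies $i\ell$, with sign $+1$ for a bad action and $(-1)^i$ for a good action. Whatever the phases, the entropy of a good action thus exceeds that of a bad action by

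$$
2\sum_{i\text{ odd}}a_{i\ell}\in[4/\ell^3,\ 1].
$$

So (G) holds with $\zeta=4/\ell^3$. We choose $p$ by Eq. 12, which gives $pZ\le1$ when $\varepsilon\le c/\log^6S$.

**The samples look alike.** Consider $n_0=\lfloor S_1/8\rfloor$ samples of one action, with the phases averaged out. The block labels are uniform for both types of action. Suppose a block receives fewer than $\ell$ samples. The probability of any sequence of positions in it is then a trigonometric polynomial in $\theta\omega$ of degree less than $\ell$. Its average over either set of phases is its constant coefficient.

The total variation distance between the two types is therefore at most the probability that some block receives at least $\ell$ samples. This probability is at most

$$
S_1\binom{n_0}\ell\Big(\frac\ell{S_1}\Big)^\ell\le S_1(e/8)^\ell\le\frac18.
$$

Fix a bit, and modify its guess to be arbitrary as soon as the algorithm tries its pair more than $n_0$ times. The modified guess depends on the bit only through the first $n_0$ samples of two actions. Their laws under the two values of the bit are within total variation distance $1/4$. The modified guess is thus wrong with probability at least $3/8$.

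By Wald's identity, the algorithm makes at most $pZN$ decisions in expectation. Averaged over the bits, the modification therefore takes effect with probability at most $pZN/(Mn_0)$. If this were at most $1/8$, the average error probability of the original guesses would be at least $1/4$. Hence,

$$
N>\frac{Mn_0}{8pZ}=\frac{Mn_0\zeta^2}{4800\,\varepsilon}\ge\frac{cHS^2A}{\varepsilon\log^6S}.\qquad∎
$$
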